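# A Short Proof That Markov Potential Games Have Deterministic Nash Equilibria

Claude

*Autonomous unpublished manuscript*

***Abstract*— Repeated interaction in an electricity marketplace can be modeled as a Markov game. When the agents' incentives are aligned by a common potential function, the model is called a Markov Potential Game (MPG). The basic theorem on these games states that they have a deterministic stationary Nash Equilibrium (NE). Earlier arguments rest on the existence of optimal policies in Markov Decision Processes (MDPs), which is itself the one-agent case of the theorem. We give a self-contained proof that consists of one maximization over a finite set and one telescoping sum. It never constructs a best response, and it is no longer for many agents than for one. We then draw consequences for centralized and decentralized computation.**

## I. Introduction

A provider of demand response affects both today's price and tomorrow's load. Marketplaces for distributed energy resources are therefore games with a state, and Narasimha, Lee, Kalathil and Shakkottai [1] study them as Markov potential games. Their algorithms search among deterministic policies. The result underlying this search is their Theorem 1, also proved by Leonardos et al. [2]: every MPG has a deterministic NE.

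In a static potential game, one simply takes an action profile of largest potential [3]. Two obstacles appear once there is a state. First, the potential has one coordinate for each initial state, and the equilibrium inequalities must hold at all of them. Second, an agent's value is not linear in its policy, so randomized deviations cannot be dismissed by linearity. The usual remedy for both is to solve the MDP that each agent faces.

We show that no MDP has to be solved. It suffices to compare a deterministic policy with those obtained by changing the action of one agent at one state.

### Main Contributions

(i) We prove [1, Theorem 1] at full strength, with equilibrium at every initial state and against all randomized deviations. The proof, in Section IV, invokes no external result.

(ii) The same lines characterize all deterministic NE. They also cover history-dependent deviations and ordinal potentials.

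(iii) As by-products, we show that the policy we select maximizes the potential at every state, and we bound the length of an asynchronous better response process. These are not used in (i), and they are not analyses of the particular algorithms in [1].

## II. Related Work

Potential games, and the idea of maximizing a potential to find a pure equilibrium, are developed in [3]. By the *MDP theorem* we mean the statement that a finite discounted MDP has a deterministic stationary policy that is optimal from every state.

The proof of [2, Theorem 3.1] starts from a maximizer of the potential over the continuum of randomized policies. It then removes the randomization one agent at a time, applying the MDP theorem and checking that the potential stays maximal. In [1], the proof is deferred to a technical report and is described as an extension of the finite improvement argument of [3]. Related existence results assume that the potential is a discounted sum of stage rewards [4, Proposition 1], or that the horizon is finite [5, Proposition E.1].

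The shortest earlier route known to us, and the closest to ours, is indicated in [6] and [7]. One optimizes the potential over deterministic policies, or follows strict best replies until they stop. To conclude, one needs a deterministic best reply that is optimal at all states against all randomized alternatives. Both obstacles above are thus handed to the MDP theorem, whose proof must be added to make the argument complete. We keep the finite maximization and remove the best reply.

Our tools are classical. The telescoping sum is the performance difference identity [8], and reading off its sign is the idea behind policy improvement, as used by Howard [9] and Blackwell [10]. For one agent, changing an action at a single state is a simplex pivot [11]. For several agents, agent-by-agent improvement in teams appears in [12], a one-stage characterization of NE in [13], and sequential improvement for approximate potentials in [14]. Our contribution is the arrangement: applied directly to a finite maximizer of the summed potential, the identity is the entire existence proof.

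## III. Preliminaries

A Markov game has agents $i\in[I]$, a finite state space $\mathcal S$, finite nonempty action sets $\mathcal A_i$ with product $\mathcal A$, rewards $r_i:\mathcal S\times\mathcal A\to\mathbb R$, transition probabilities $\mathbb P(y|s,a)$, and a discount factor $\gamma\in[0,1)$.

A stationary policy $\pi_i\in\Pi_i$ plays $b\in\mathcal A_i$ at state $s$ with probability $\pi_i(s,b)$. Agents randomize independently, and $\Pi=\prod_i\Pi_i$. If $\pi_i$ is deterministic, $\pi_i(s)$ denotes its action at $s$. The deterministic joint policies form a finite set $\mathcal D$. The value of agent $i$ is

$$V_i^\pi(s)=\mathbb E_s^\pi\Big[\sum_{t\ge0}\gamma^t r_i(s_t,a_t)\Big].$$

Conditioning on the first step gives

$$V_i^\pi(s)=\mathbb E_{a\sim\pi(s)}\Big[r_i(s,a)+\gamma\sum_y\mathbb P(y|s,a)V_i^\pi(y)\Big].\tag{1}$$

**Definition 1.** *A joint policy $\pi$ is an $\epsilon$-NE if $V_i^{\sigma,\pi_{-i}}(s)\le V_i^\pi(s)+\epsilon$ for all $i\in[I]$, $\sigma\in\Pi_i$ and $s\in\mathcal S$. It is an NE if this holds with $\epsilon=0$.*

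## IV. Markov Potential Games

**Definition 2.** *The game is an MPG if there is a function $\Lambda:\mathcal S\times\Pi\to\mathbb R$ such that, for all $i\in[I]$, $\pi\in\Pi$, $\sigma\in\Pi_i$ and $s\in\mathcal S$,*

$$\Lambda^{\sigma,\pi_{-i}}(s)-\Lambda^\pi(s)=V_i^{\sigma,\pi_{-i}}(s)-V_i^\pi(s).\tag{2}$$

We write $F(\pi)=\sum_{s\in\mathcal S}\Lambda^\pi(s)$.

### A. Existence of a deterministic equilibrium

**Theorem 1.** *Every MPG has a deterministic NE. In fact, any $\pi$ that maximizes $F$ over the finite set $\mathcal D$ is an NE.*

*Proof.* Fix an agent $i$ and let $v=V_i^\pi$. For $x\in\mathcal S$ and $b\in\mathcal A_i$, put

$$g(x,b)=r_i(x,b,\pi_{-i}(x))+\gamma\sum_y\mathbb P(y|x,b,\pi_{-i}(x))\,v(y)-v(x).$$

Let agent $i$ deviate to any policy $\sigma$, and let $b_t$ be its action at time $t$. Then $g(s_t,b_t)$ has the same expectation as $r_i(s_t,a_t)+\gamma v(s_{t+1})-v(s_t)$. Multiply by $\gamma^t$ and sum over $t$. Since $v$ is bounded, the terms in $v$ telescope to $-v(s_0)$, so

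$$V_i^{\sigma,\pi_{-i}}(s)-v(s)=\mathbb E_s^{\sigma,\pi_{-i}}\Big[\sum_{t\ge0}\gamma^t g(s_t,b_t)\Big].\tag{3}$$

It therefore suffices to show that $g\le0$.

Given $(x,b)$, let $\sigma$ play $b$ at $x$ and agree with $\pi_i$ elsewhere. By (1), $g(y,\pi_i(y))=0$ for every $y$, so only visits to $x$ contribute to (3). Summing (3) over $s$ and using (2),

$$F(\sigma,\pi_{-i})-F(\pi)=g(x,b)\sum_s\sum_{t\ge0}\gamma^t\,\Pr\nolimits_s^{\sigma,\pi_{-i}}(s_t=x).\tag{4}$$

The left side is at most $0$ by the choice of $\pi$. The double sum is at least $1$, from the term $s=x$, $t=0$. Hence $g(x,b)\le0$. ∎

Call a change of one agent's action at one state a *switch*. In words, (3) and (4) say that the gain from any deviation, at any initial state, is a nonnegative combination of the changes in $F$ caused by switches. This disposes of both obstacles at once. For $I=1$ we may take $\Lambda=V_1$, so the MDP theorem is a consequence of the proof.

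Identities (3) and (4) hold for every $\pi\in\mathcal D$, since maximality was used only in the last step. We write $g_i^\pi$ for $g$ when the dependence matters.

**Corollary 1.** *In an MPG, a deterministic joint policy is an NE if and only if no switch increases $F$.*

*Proof.* If no switch increases $F$, then (4) gives $g_i^\pi\le0$ for all $i$, and (3) shows that $\pi$ is an NE. Conversely, at an NE the right side of (2) is nonpositive, and we sum over $s$. ∎

**Remark 1.** The derivation of (3) does not require $\sigma$ to be stationary, so $\pi$ also withstands history-dependent deviations. Moreover, Theorem 1 holds for ordinal MPGs [2], in which the two sides of (2) need only have the same sign. Indeed, if $g(x,b)>0$, then by (3) the corresponding switch lowers $V_i$ nowhere and raises it at $x$. The same is then true of $\Lambda$, so $F$ increases.

### B. An example on the scope of the theorem

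Theorem 1 does not use the sufficient conditions for (2) proposed in [1]. This matters, because the condition of separable rewards and state-independent transitions [1, Proposition 1] does not imply (2) as stated.

**Pollution Tax Model:** In this example from [1], two firms each choose a clean action $C$, earning $2$, or a dirty action $D$, earning $4$. Both pay a tax of $4$ in the polluted state, and the next state is polluted exactly when some firm plays $D$. Each firm's earnings depend only on its own action and the tax is common, so [1, Condition 1] holds.

If (2) held, then $V_1-V_2=(V_1-\Lambda)-(V_2-\Lambda)$ would be a function of $\pi_2$ plus a function of $\pi_1$. Start in the unpolluted state, and let firm 2 change from "always $C$" to "$D$ exactly when polluted". If firm 1 always plays $C$, then $V_1-V_2$ stays at $0$. If firm 1 always plays $D$, it moves from $2/(1-\gamma)$ to $2$. For $\gamma>0$ these changes differ, so this game is not an MPG.

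## V. Computation of NE

### A. Centralized Computation

In [1, Corollary 1], a deterministic policy maximizing $\Lambda$ at all states is assumed to exist. The policy of Theorem 1 always has this property. To see this, we subtract from the potential its discounted continuation. Etesami [15] uses this device for approximate potentials, and we claim no priority for it. Below, an action also denotes the policy that plays it at every state.

**Proposition 1.** *In an MPG, let $\psi(s,a)=\Lambda^a(s)-\gamma\sum_y\mathbb P(y|s,a)\Lambda^a(y)$. Then, for all $\pi\in\Pi$ and $s\in\mathcal S$,*

$$\Lambda^\pi(s)=\mathbb E_s^\pi\Big[\sum_{t\ge0}\gamma^t\psi(s_t,a_t)\Big].$$

*Proof.* Let $P^\pi$ be the transition matrix under $\pi$, and let $h^\pi=\Lambda^\pi-\gamma P^\pi\Lambda^\pi$. Fix $i$ and $\pi_{-i}$. By (2), the vector $U=V_i^\pi-\Lambda^\pi$ does not depend on $\pi_i$. By (1),

$$h^\pi(s)=\mathbb E_{a\sim\pi(s)}\Big[r_i(s,a)-U(s)+\gamma\sum_y\mathbb P(y|s,a)U(y)\Big].$$

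Hence $h^\pi(s)=\sum_b\pi_i(s,b)\,h^{b,\pi_{-i}}(s)$. Applying this to each agent in turn gives $h^\pi(s)=\mathbb E_{a\sim\pi(s)}[h^a(s)]$, and $h^a(s)=\psi(s,a)$. Finally, $\sum_t\gamma^t(P^\pi)^th^\pi$ telescopes to $\Lambda^\pi$. ∎

**Corollary 2.** *If $\pi^*$ maximizes $F$ over $\mathcal D$, then $\Lambda^{\pi^*}(s)\ge\Lambda^\pi(s)$ for all $\pi\in\Pi$ and $s\in\mathcal S$.*

*Proof.* Consider the one-agent game with action set $\mathcal A$ and reward $\psi$. Its set of deterministic policies is $\mathcal D$. Its value function is a potential for it, and agrees with $\Lambda$ on $\Pi$ by Proposition 1. Apply Theorem 1 to this game. ∎

A central administrator who knows $\Lambda$ can thus find an NE of any MPG by solving a single MDP. The reward $\psi$ need not be a potential for the stage games.

### B. Decentralized Computation

Suppose that all rewards lie in an interval of length $R$. Given $\epsilon>0$, set $\eta=(1-\gamma)\epsilon/3$.

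**Algorithm 1 (Asynchronous Switching).** Start from any $\pi\in\mathcal D$ and let the agents take turns in cyclic order.

1. On its turn, agent $i$ obtains an estimate $\hat g$ with $\|\hat g-g_i^\pi\|_\infty\le\eta$.
2. If $\hat g(x,b)>2\eta$ for some $(x,b)$, it picks one such pair and sets $\pi_i(x)=b$.
3. Stop after $I$ consecutive turns without a switch.

Each agent evaluates only the current policy, and none needs to know $\Lambda$. The analysis is the usual count of potential increments, as in [5].

**Corollary 3.** *In an MPG, Algorithm 1 stops at a deterministic $\epsilon$-NE after at most $K=3I|\mathcal S|R/((1-\gamma)^2\epsilon)$ switches.*

*Proof.* Each switch has $g_i^\pi(x,b)>\eta$, so by (4) it raises $F$ by more than $\eta$. Any two joint policies are linked by at most $I$ unilateral changes. By (2), each such change moves $F$ by at most $|\mathcal S|R/(1-\gamma)$. This gives the bound $K$. At termination $g_i^\pi\le3\eta$ for all $i$, so by (3) no deviation gains more than $3\eta/(1-\gamma)=\epsilon$. ∎

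There are at most $I(K+1)$ turns. Suppose the estimates are learned from samples, and each misses its tolerance with probability at most $\delta/(I(K+1))$ given the past. A union bound then gives the same conclusion with probability at least $1-\delta$.

## VI. Conclusion

We proved that every MPG has a deterministic NE by maximizing the summed potential over a finite set and applying one telescoping identity. The argument needs no compactness, fixed point theorem, derandomization or prior theory of optimal policies. It also identifies the deterministic equilibria as the local maxima of a single function under switches.
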